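# Revision Filter: Recovering the Target Factor from a Shifting Minority of Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study real-time recovery of the factor that drives a forecasting target when only an unknown, changing subset of $N$ predictors follows a factor model. The other predictors may depend arbitrarily on the factors and on the past. We assume bounded factors and loadings and sub-Gaussian martingale-difference errors. The valid predictors' errors may be cross-correlated, but must be unpredictable from the current invalid predictors. If the valid predictors have factor strength $s$ and undergo at most $J$ entries, exits and loading breaks in $T$ periods, our filter has mean squared error at most of order $1/s+\{J/(sT)\}\log(2NT/J)$, without knowing $s$ or $J$. Capped at one, this rate is minimax when $2s\le\min(N,J)$ and the number of factors and the scale bounds are fixed. The filter is explicit but not computationally efficient.

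JEL codes: C22, C38, C53

Keywords: Forecasting, Scaled PCA, Weak Factors, Structural Breaks, Minimax Rate

## 1 Introduction

Principal component analysis (PCA) is the standard way to compress a large panel before forecasting, and its supervised variants let the target decide which part of the panel matters. A leading example is the scaled PCA (s-PCA) of Huang, Jiang, Tong, and Zhou (2019). Their Proposition 2.1 states that the first s-PCA factor recovers the target-relevant factor with squared error $O_p(1/N+1/T)$. It presumes that every predictor obeys one factor model, with constant loadings, for the whole sample. A forecaster rarely knows this. Many series have dynamics of their own, some respond to past outcomes, and useful series may stop being useful.

In this paper, we show that the relevant factor can be recovered when the model holds for only a vanishing fraction of the predictors, and for each of them only temporarily. Suppose that about $s$ informative predictors are valid at a time, and that each keeps its loadings for about $D$ periods. We obtain the mean squared error
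$$
\frac1s+\frac{\log(2ND/s)}{D}.
$$
Thus the valid predictors take the place of the cross-section, their duration takes the place of the sample length, and the rest of the panel costs a logarithm. The estimate for date $t$ uses no later data. The result requires bounded factors and loadings and sub-Gaussian martingale-difference errors. It also requires that the current invalid predictors do not predict the valid predictors' errors.

Our method, the revision filter, has two steps. First, it removes idiosyncratic noise from the predictors. It does so with a prior that is invariant under a random revision, which fits a factor model to some predictors and leaves the others alone. Second, it uses the target to combine a few of the cleaned predictors. Because the first step learns from the predictors themselves, the cost of locating the valid ones is shared among all of them.

Three further results put the bound in context. First, we show that the s-PCA proposition is false under its stated assumptions. In a stable panel with half of the predictors valid, moreover, no number of s-PCA components need attain a squared error below order $T^{-1/2}$. Second, we prove a lower bound that matches our rate, including the logarithm. Third, we show that the condition on the current invalid predictors cannot be dropped. Without it, the error can exceed our rate by more than any power of $\log N$.

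Our work is closest to the literature on supervised factors, which includes Bai and Ng (2008) and Kelly and Pruitt (2015). The published s-PCA paper (Huang, Jiang, Li, Tong, and Zhou, 2022) and Gao and Tsay (2023) allow most loadings to be zero. Giglio, Xiu, and Zhang (2023) and Hounyo and Li (2026) need the factors to be pervasive only in a subset of the panel. In these four papers, all predictors still follow a model with finitely many factors and constant loadings. Bates, Plagborg-Møller, Stock, and Watson (2013) show that PCA tolerates limited instability in such a model. We impose no model outside the valid set and allow every loading to break repeatedly. The assumptions are not nested, however. Several of these papers allow heavier tails or weak error dependence throughout the panel, and some provide inference, which we do not.

Our work is also related to learning from untrusted data. Charikar, Steinhardt, and Valiant (2017) combine a mostly corrupted sample with a small verified one, which is the role our target plays. Diakonikolas, Kane, and Stewart (2018) show that a Gaussian mean can be list-decoded with squared error logarithmic in the inverse fraction of valid points. Tian, Gu, and Feng (2023) learn a shared representation with a small fraction of outlying tasks. Those problems are static and have independent valid observations. Here the valid predictors are dependent, their identity changes, and the others react to them over time.

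Section 2 presents the filter and its rate, Section 3 examines the assumptions, and Section 4 summarizes. All proofs are in the Appendix.

## 2 Methodology

We first define the filter, then explain why the s-PCA does not suffice, and finally state the upper and lower bounds.

### 2.1 Revision Filter

Let $X_t=(x_{1,t},\dots,x_{N,t})'$ be the predictors. Let $G_t=(Z_t,E_t')'\in\mathbb R^r$ collect the relevant factor $Z_t$ and the irrelevant factors $E_t$. For $t=1,\dots,T$,
$$
y_{t+1}=Z_t+e_{t+1},\qquad x_{i,t}=\lambda_{i,t}'G_t+\varepsilon_{i,t}\quad\text{for } i\in S_t. \tag{1}
$$
The set $S_t$ of *valid* predictors is unknown, and no equation is imposed for $i\notin S_t$. An estimator is *real-time* if $\hat Z_t$ depends only on $X_1,\dots,X_t$ and $y_2,\dots,y_t$.

The filter uses three known positive bounds: $\sigma$ for the idiosyncratic noise, $\tau$ for the target noise, and $B$ for the factors. We write $[z]_B$ for $z$ truncated to $[-B,B]$.

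**Step 1: cleaning the predictors.** This step is run for every trial dimension $r\ge1$ and every $p\in\{1/2,1/4,\dots\}$.

Take a maximal $\sigma\sqrt p/B$-separated subset of the unit ball of $\mathbb R^r$ that contains the origin. Let $\mathcal A$ consist of these points and the symbol "off". A *specification* $a\in\mathcal A^N$ switches on a set $S(a)$ of predictors and assigns loadings to them. Let $P_a$ be the orthogonal projection of $\mathbb R^{S(a)}$ onto the column space of the matrix with rows $a_i'$, $i\in S(a)$.

The *revision* $K_a$ is the Markov kernel on $\mathbb R^N$ that leaves the coordinates outside $S(a)$ unchanged and maps
$$
\theta_{S(a)}\ \longmapsto\ P_a(\theta_{S(a)}+\xi),\qquad \xi\sim N(0,14\sigma^2I).
$$
Let $Q$ be the transition matrix on $\mathcal A^N$ that, independently for each predictor, redraws its entry uniformly from $\mathcal A$ with probability $p$ and otherwise keeps it.

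Start with weights $w_0^+$ concentrated on the all-off specification. At date $t$, set $w_t=w_{t-1}^+Q$, and let $\Pi_t$ be the probability measure that solves
$$
\Pi_t=\sum_a w_t(a)\,\Pi_tK_a. \tag{2}
$$
The specification $a=0$, with every predictor on and every loading zero, has positive weight and sends each $\theta$ to the origin. Hence (2) has the explicit solution
$$
\Pi_t=w_t(0)\sum_{n\ge0}\delta_0\Big(\sum_{a\ne0}w_t(a)K_a\Big)^n .
$$
With $\phi_t(\theta)=\exp\{-\|X_t-\theta\|^2/(4\sigma^2)\}$, compute
$$
\hat\theta_t=\frac{\int\theta\,\phi_t\,d\Pi_t}{\int\phi_t\,d\Pi_t},\qquad
w_t^+(a)=w_t(a)\,\frac{\int\phi_t\,d(\Pi_tK_a)}{\int\phi_t\,d\Pi_t}. \tag{3}
$$
By (2), the weights $w_t^+$ sum to one. The cleaned predictors are $\tilde x_{i,t}=[\hat\theta_{i,t}]_B$.

**Step 2: using the target.** Let $\pi$ be the law of the following random forecasting rule.

1. Draw $(r,p)$ with probability $2^{-r}p$, and use the corresponding cleaned predictors.
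2. At date 1, draw indices $i_1,\dots,i_r$ independently and uniformly from $\{1,\dots,N\}$, and coefficients $c\sim N(0,p^{-1}I_r)$. At each later date, redraw all of them with probability $p$.
3. Forecast $f_t=[\sum_{k=1}^r c_k\tilde x_{i_k,t}]_B$.

With $\eta=1/(4\tau^2+2B^2)$, our estimator is
$$
\hat Z_t=\int f_t\,d\pi_t,\qquad d\pi_t\propto\exp\Big\{-\eta\sum_{j<t}(y_{j+1}-f_j)^2\Big\}\,d\pi. \tag{4}
$$

Intuitively, a specification gains weight when revising the prior in its favor improves the fit. The true specification revises only valid predictors, so its gain does not depend on how well the invalid ones are fitted. We show that it gains weight, on average, whenever the valid predictors are poorly cleaned. Since no weight can exceed one, this cannot happen often.

Several ingredients are borrowed. Experts that abstain on part of the data are due to Freund, Schapire, Singer, and Warmuth (1997). Playing an invariant distribution of weighted modification rules comes from work on internal regret (Blum and Mansour, 2007; Stoltz and Lugosi, 2007). The switching priors follow Herbster and Warmuth (1998), and (4) is an exponentially weighted combination as in Catoni (2004) and Yang (2004). Our main technical step is Lemma A.1, which links the gain in weight to the cleaning error under dependent noise.

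### 2.2 Analytical Comparison with s-PCA

Let $x_i$, $y$ and $Z$ denote the time series as $T$-vectors, with $y=(y_2,\dots,y_{T+1})'$. The s-PCA factors are the leading eigenvectors of $\sum_i\hat\beta_i^2x_ix_i'$, where $\hat\beta_i=x_i'y/\|x_i\|^2$.

**Proposition 2.1.**

*(i) Let $x_{i,t}=Z_t+2(-1)^iE_t+\varepsilon_{i,t}$ for all $i$, with all factors and errors independent standard normal. As $N,T\to\infty$, the first s-PCA factor $\hat f$ satisfies*
$$
\inf_{H\ne0}\ T^{-1}\|\hat fH^{-1}-Z\|^2\xrightarrow{p}1 .
$$

*(ii) Let $k=\lfloor\sqrt T\rfloor$, and let $Z,\xi_1,\dots,\xi_k$ be nonrandom orthogonal vectors of squared norm $T$, with $|Z_t|=1$. Let half of the predictors equal $Z$. Divide the others into $k$ equal groups, with those in group $g$ equal to $Z+\xi_g$. Let the target errors be independent standard normal. With probability tending to one as $T\to\infty$, the fit $\hat y$ from regressing $y$ on any number of leading PCA or s-PCA factors satisfies*
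$$
T^{-1}\|\hat y-Z\|^2\ge T^{-1/2}/26 .
$$

The model in (i) satisfies Assumptions 2.1 and 2.2 of Huang et al. (2019), so it contradicts their Proposition 2.1. Their proof applies a weak-dependence condition to a scaled error that contains the common factor $E_t$.

That example can be repaired by keeping two components. Part (ii) shows that, once some predictors are invalid, no choice of the number of components restores the rate. In the same panel, the revision filter has error $O(1/N+\log T/T)$ by the next result.

### 2.3 Minimax Rate of the Revision Filter

Let $\mathcal F_{t-1}\subset\mathcal H_t\subset\mathcal F_t$ be $\sigma$-fields such that $X_t$ and $y_t$ are $\mathcal F_t$-measurable. Write $\varepsilon_t=(\varepsilon_{i,t})_{i\in S_t}$.

**Assumption 2.1.**

*(i) $S_t$, $G_t$ and $(\lambda_{i,t})_{i\in S_t}$ are $\mathcal H_t$-measurable.*

*(ii) The invalid predictors $(x_{i,t})_{i\notin S_t}$ are $\mathcal H_t$-measurable.*

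*(iii) For all vectors $u$ and scalars $v$,*
$$
\mathbb E\{\exp(u'\varepsilon_t)\mid\mathcal H_t\}\le\exp(\sigma^2\|u\|^2/2),\qquad
\mathbb E\{\exp(ve_{t+1})\mid\mathcal F_t\}\le\exp(\tau^2v^2/2).
$$

A *change* is a pair $(i,t)$ at which predictor $i$ enters the valid set, leaves it, or stays in it with a new loading. We set $S_0=\varnothing$, so initial entries count as changes.

**Assumption 2.2.** *There are constants $s>0$ and $J\le NT$ such that, almost surely,*

*(i) $\|G_t\|\le B$ and $\|\lambda_{i,t}\|\le1$ for all $t$ and $i\in S_t$;*

*(ii) $\sum_{i\in S_t}\lambda_{i,t}\lambda_{i,t}'\succeq sI_r$ for all $t$;*

*(iii) there are at most $J$ changes in periods $1,\dots,T$.*

For conditionally centered Gaussian errors, Assumption 2.1(iii) bounds the largest eigenvalue of the conditional covariance matrix, as in an approximate factor model. That matrix may be unknown, dense and time-varying.

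The factors, the breaks and the invalid predictors may all respond to past errors and past targets. The invalid predictors need no moments and may imitate other factor models. We assume no stationarity, no orthogonality of loadings and no separation of eigenvalues.

**Proposition 2.2.** *Under Assumptions 2.1 and 2.2, there is a universal constant $C$ such that, for all $N$ and $T$,*
$$
\frac1T\sum_{t=1}^T\mathbb E(\hat Z_t-Z_t)^2\le Cr^2\left\{\frac{\sigma^2}{s}+(\sigma^2+\tau^2+B^2)\,\frac{J}{sT}\log\frac{2NT}{J}\right\}. \tag{5}
$$
*The estimator does not use $r$, $s$, $J$ or $T$.*

No unknown rescaling $H$ appears in (5). The left side is also the excess out-of-sample mean squared prediction error over the infeasible forecast $Z_t$.

**Proposition 2.3.** *Fix $r$, $\sigma$, $\tau$ and $B$. Let $s$ be a positive integer with $2s\le N$ and $2s\le J\le NT$. Let $\mathcal M$ be the class of models with at most $r$ factors that satisfy Assumptions 2.1 and 2.2. Then*
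$$
\inf_{\hat Z\ \text{real-time}}\ \sup_{\mathcal M}\ \frac1T\sum_{t=1}^T\mathbb E(\hat Z_t-Z_t)^2\ \asymp\ \min\left\{1,\ \frac1s+\frac{J}{sT}\log\frac{2NT}{J}\right\},
$$
*with constants that depend only on $r$, $\sigma$, $\tau$ and $B$.*

Three cases illustrate the rate.

* **A stable, fully valid panel.** With $s\asymp N$ and $J=N$, the rate is $1/N+\log T/T$. Part (c) of the lower-bound proof shows that real-time estimation requires the $\log T$ even here.
* **A stable valid subset.** If the factors are pervasive among $N_0$ valid predictors, the rate is $1/N_0+\log(2NT/N_0)/T$, whatever the other predictors are within Assumption 2.1.
* **A shifting valid subset.** Put $D=sT/J$. In the range of Proposition 2.3, uniformly consistent recovery is possible if and only if $s\to\infty$ and $D/\log(2N/s)\to\infty$. No predictor needs to be valid for a positive fraction of the sample.

## 3 Role of the Assumptions

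### 3.1 Conditions That Can Be Relaxed

**Corollary 3.1.** *Each of the following modifications of Proposition 2.2 holds.*

*(i) Without the bound on $G_t$, (5) holds with the loss multiplied by the indicator of $\{\max_{t\le T}\|G_t\|\le B\}$.*

*(ii) Let $y_{t+h}=Z_t+e_{t+h}$. Replace $\mathcal F_{t-1}\subset\mathcal H_t$ by $\mathcal F_{t-h}\subset\mathcal H_t$, and $e_{t+1}$ by $e_{t+h}$ in Assumption 2.1. If the filter is run separately on each residue class of dates modulo $h$, then (5) holds with its second term multiplied by $h$.*

*(iii) If the valid predictors contain an additional $\mathcal H_t$-measurable vector $\mu_t$, then (5) holds with the extra term $Cr(sT)^{-1}\sum_t\mathbb E\|\mu_t\|^2$.*

Part (i) covers a fixed number of centered Gaussian factors with bounded variances. Taking $B^2$ to be a large multiple of $\log T$ gives a bound in probability, with one more factor $\log T$ in the second term. Part (ii) covers moving-average errors of order $h-1$, provided that feedback from them takes at least $h$ periods. Part (iii) covers loadings that are only approximately piecewise constant.

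### 3.2 A Condition That Cannot Be Removed

Assumption 2.1 lets the invalid predictors use every past idiosyncratic error. Letting them use the current errors as well changes the rate, even without breaks.

**Proposition 3.2.** *Let $q=2^m$, $N=q^{3m+1}$ and $T=J=s=q^{2m}$. Consider the models with $r=\sigma=\tau=B=1$ that satisfy Assumptions 2.1 and 2.2 except for Assumption 2.1(ii). For all large $m$, every estimator, real-time or not, has worst-case mean squared error at least*
$$
\frac{2^{\sqrt{\log_2N}/2}}{16s}.
$$

For these parameters the right side of (5) is of order $(\log N)/s$, so no power of $\log N$ closes the gap. We do not determine the minimax rate in this larger class.

## 4 Conclusion

A target-relevant factor can be recovered in real time from a small and changing subset of a panel. With bounded factors and conditionally sub-Gaussian errors, the optimal error is governed by the strength and duration of the valid predictors. The remaining predictors cost only a logarithm, as long as they do not anticipate the current idiosyncratic errors.

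The revision filter weights exponentially many specifications, so our results describe what is statistically possible. We do not know whether a polynomial-time method attains the same rate.

## Appendix: Proofs

### Proof of Proposition 2.1

(i) For each $i$, $\hat\beta_i\xrightarrow{p}1/6$. The variables $|\hat\beta_i^2-1/36|\,\|x_i\|^2/T$ have the same distribution for all $i$ and tend to zero in probability. They are dominated by $(\|y\|^2+\|x_i\|^2)/T$, which is bounded in $L^2$. Their average over $i$ therefore tends to zero in mean.

The matrix of idiosyncratic errors has squared operator norm $O_p(N+T)$, and the average outer product of the loadings tends to $\mathrm{diag}(1,4)$. Hence, in operator norm,
$$
\frac1{NT}\sum_i\hat\beta_i^2x_ix_i'=\frac{ZZ'+4EE'}{36T}+o_p(1).
$$
Since $Z/\sqrt T$ and $E/\sqrt T$ are asymptotically orthonormal, the leading eigenvector is asymptotically parallel to $E$ and orthogonal to $Z$. The claim follows.

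(ii) The slopes are $1+o_p(1)$ in the first half of the panel and $1/2+o_p(1)$ uniformly in the second. In the orthonormal basis $(Z,\xi_1,\dots,\xi_k)/\sqrt T$, the matrix to be diagonalized has a quadratic form proportional to
$$
W_0u_0^2+\sum_{g=1}^kW_g(u_0+u_g)^2,\qquad \max_{g\ge1}|W_g-1|=o_p(1).
$$
Here $W_0$ equals $k$ for PCA, $2k$ for PCA on predictors scaled to unit mean square, and $4k$ for s-PCA.

Taking $u_0=-1/5$ and all other $u_g=1$ shows that the smallest eigenvalue satisfies $\mu\le4/5+o_p(1)$. Any corresponding eigenvector has $u_g=-u_0W_g/(W_g-\mu)$. So, with probability tending to one, this eigenvalue is simple and its unit eigenvector has $u_0^2\ge1/(26k)$.

A fit on at most $k$ leading factors is orthogonal to that eigenvector, so its error is at least $u_0^2$. The fit on all $k+1$ factors has error $\chi^2_{k+1}/T=T^{-1/2}\{1+o_p(1)\}$. ∎

### Proof of Proposition 2.2

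Put $L=\log(2NT/J)\ge\log2$. Assumption 2.2 implies $s\le|S_1|\le\min(N,J)$. If $J>sT$, then (5) follows from $|\hat Z_t-Z_t|\le2B$, so we assume $J\le sT$.

We analyze Step 1 for the true $r$ and the dyadic $p$ that satisfies
$$
\frac{J}{4NT}<p\le\frac{J}{2NT}.
$$
Then $\log(1/p)\le2L$. Write $\chi_{i,t}=\lambda_{i,t}'G_t$ and $\chi_t=(\chi_{i,t})_{i\in S_t}$.

Let $a_t$ be the specification that switches on $S_t$ and rounds each loading to a nearest grid point by a fixed rule. It is $\mathcal H_t$-measurable. Put $b_t=(I-P_{a_t})\chi_t$. Each rounding error is at most $\sigma\sqrt p/B$, so
$$
\|b_t\|^2\le Np\sigma^2. \tag{6}
$$

**Lemma A.1.** *There are variables $R_t>0$ with $\mathbb E(R_t\mid\mathcal H_t)\le1$ such that*
$$
\frac{\|\hat\theta_{S_t,t}-\chi_t\|^2}{16\sigma^2}\le\log\frac{w_t^+(a_t)}{w_t(a_t)}+\frac r2\log8+\frac{\|b_t\|^2+2b_t'\varepsilon_t}{4\sigma^2}+\log R_t. \tag{7}
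$$

*Proof.* Drop the index $t$ and write $P=P_a$. Define the probability measure
$$
d\nu(\theta)\propto\exp\{-\|X_{S^c}-\theta_{S^c}\|^2/(4\sigma^2)\}\,d\Pi(\theta).
$$
Since $\Pi$ depends only on past predictors, $\nu$ is $\mathcal H$-measurable by Assumption 2.1(ii). Put
$$
u=\theta_S-\chi,\qquad \psi(u)=\exp\{(2u'\varepsilon-\|u\|^2)/(4\sigma^2)\}.
$$
Then $\hat\theta_S-\chi=\int u\psi\,d\nu/\int\psi\,d\nu$. Define
$$
A=\int\exp\Big(-\frac{\|u\|^2}{16\sigma^2}\Big)d\nu,\qquad
R=\frac1A\int\exp\Big(\frac{\|u\|^2}{16\sigma^2}\Big)\psi\,d\nu .
$$
Assumption 2.1(iii) gives $\mathbb E\{\psi(u)\mid\mathcal H\}\le\exp\{-\|u\|^2/(8\sigma^2)\}$, and so $\mathbb E(R\mid\mathcal H)\le1$. By Jensen's inequality,
$$
\frac{\|\hat\theta_S-\chi\|^2}{16\sigma^2}\le\log R+\log\frac{A}{\int\psi\,d\nu}. \tag{8}
$$

The revision $K_a$ leaves $\theta_{S^c}$ unchanged. For $\xi\sim N(0,14\sigma^2I)$, a Gaussian integral gives
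$$
\mathbb E_\xi\exp\Big\{-\frac{\|X_S-P(\theta_S+\xi)\|^2}{4\sigma^2}\Big\}
=8^{-\operatorname{rank}(P)/2}\exp\Big\{-\frac{\|(I-P)X_S\|^2}{4\sigma^2}-\frac{\|P(\varepsilon-u)\|^2}{32\sigma^2}\Big\}.
$$
We have $\operatorname{rank}(P)\le r$ and
$$
\|(I-P)X_S\|^2=\|b\|^2+2b'\varepsilon+\|\varepsilon\|^2-\|P\varepsilon\|^2,\qquad
\|P(\varepsilon-u)\|^2\le2\|P\varepsilon\|^2+2\|u\|^2 .
$$
After substitution, $\|P\varepsilon\|^2$ has a positive coefficient in the exponent and can be dropped. The factor $\exp\{-\|\varepsilon\|^2/(4\sigma^2)\}$ and the normalizing constant of $\nu$ cancel in the ratio in (3). Therefore
$$
\frac{w^+(a)}{w(a)}\ge8^{-r/2}\exp\Big\{-\frac{\|b\|^2+2b'\varepsilon}{4\sigma^2}\Big\}\frac{A}{\int\psi\,d\nu}.
$$
Together with (8), this proves (7). ∎

**Lemma A.2.** *The total cleaning error $\Delta=\sum_t\sum_{i\in S_t}(\tilde x_{i,t}-\chi_{i,t})^2$ satisfies*
$$
\mathbb E\Delta\le Cr\{\sigma^2T+(\sigma^2+B^2)JL\}.
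$$

*Proof.* Let $a_0$ be the all-off specification. We have $w_t(a_t)\ge w_{t-1}^+(a_{t-1})Q(a_{t-1},a_t)$ and $w_0^+(a_0)=1$. By (2), $w_T^+(a_T)\le1$. At most $J$ entries change along $a_0,\dots,a_T$, and $-\log(1-p)\le2p$. Thus, on every sample path,
$$
\sum_t\log\frac{w_t^+(a_t)}{w_t(a_t)}\le-\sum_t\log Q(a_{t-1},a_t)\le J\log\frac{|\mathcal A|}{p}+2pNT .
$$
Sum (7) over $t$, use $\log R_t\le R_t-1$, and take expectations. Assumption 2.1(iii) implies $\mathbb E(\varepsilon_t\mid\mathcal H_t)=0$, so the terms $b_t'\varepsilon_t$ have mean zero. Truncation cannot increase the error because $|\chi_{i,t}|\le B$. With (6) and $2pNT\le J$,
$$
\mathbb E\Delta\le16\sigma^2\Big\{J\log\frac{|\mathcal A|}p+J+\frac{rT}2\log8\Big\}+2\sigma^2J .
$$
A volume comparison gives $|\mathcal A|\le1+\{1+2B/(\sigma\sqrt p)\}^r$. Hence $\log|\mathcal A|\le\log2+rL+2rB/\sigma$, and the lemma follows from $2\sigma B\le\sigma^2+B^2$. ∎

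For each forecasting rule, write $d_t=f_t-Z_t$. This error is $\mathcal F_t$-measurable and satisfies $|d_t|\le2B$. Define
$$
\Gamma=-\frac1\eta\log\int\exp\Big(-\eta\sum_td_t^2\Big)d\pi .
$$

**Lemma A.3.** $\sum_t\mathbb E(\hat Z_t-Z_t)^2\le8\,\mathbb E\Gamma$.

*Proof.* Let $W_t=\int\exp\{\eta\sum_{j\le t}(2e_{j+1}d_j-d_j^2)\}\,d\pi$, with $W_0=1$. Then
$$
W_t/W_{t-1}=\int\exp\{\eta(2e_{t+1}d_t-d_t^2)\}\,d\pi_t .
$$
The choice of $\eta$ gives $2\eta^2\tau^2\le\eta/2$ and $\eta d_t^2/2\le1$. By Jensen's inequality, Assumption 2.1(iii), and $\exp(-z)\le1-z/2$ on $[0,1]$,
$$
\mathbb E\Big(\log\frac{W_t}{W_{t-1}}\,\Big|\,\mathcal F_t\Big)\le\log\int\exp(-\eta d_t^2/2)\,d\pi_t\le-\frac\eta4(\hat Z_t-Z_t)^2 .
$$
Hence $\sum_t\mathbb E(\hat Z_t-Z_t)^2\le-(4/\eta)\,\mathbb E\log W_T$.

Next let $V=\int\exp\{-\sum_t(2\eta e_{t+1}d_t+2\eta^2\tau^2d_t^2)\}\,d\pi$. Iterated conditioning gives $\mathbb EV\le1$, so $\mathbb E\log V\le0$. The Cauchy–Schwarz inequality gives $W_TV\ge\exp(-2\eta\Gamma)$. Thus $-\mathbb E\log W_T\le2\eta\,\mathbb E\Gamma$. ∎

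**Lemma A.4.** *Almost surely, $\Gamma\le2r\Delta/s+Cr(\tau^2+B^2)JL/s$.*

*Proof.* Fix a sample path. For any distribution $\rho$ on rules, Jensen's inequality gives
$$
\Gamma\le\sum_t\int d_t^2\,d\rho+\mathrm{KL}(\rho\,\|\,\pi)/\eta. \tag{9}
$$
This is a pathwise inequality, so $\rho$ may depend on the whole path.

*Epochs.* Start the first epoch at date 1. If an epoch starts at $t_0$, start the next at the first $t$ such that more than $s/2$ changes occur in $(t_0,t]$. There are $n\le1+2J/s\le3J/s$ epochs.

The *core* of an epoch is the set of predictors that are valid throughout it with a constant loading $\lambda_i$. It omits at most $s/2$ members of $S_{t_0}$. By Assumption 2.2,
$$
\Sigma=\sum_{i\in\text{core}}\lambda_i\lambda_i'\succeq(s/2)I_r .
$$

*Choice of indices.* In each epoch we use volume sampling (Deshpande, Rademacher, Vempala, and Wang, 2006). Draw $(i_1,\dots,i_r)$ from the core with probability
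$$
\frac{\det(\lambda_{i_1},\dots,\lambda_{i_r})^2}{r!\det\Sigma}\le\Big(\frac2s\Big)^r .
$$
These probabilities sum to one by the Cauchy–Binet formula, and the bound follows from Hadamard's inequality. Let $c^*$ solve $\sum_kc_k^*\lambda_{i_k}=(1,0,\dots,0)'$. Then $Z_t=\sum_kc_k^*\chi_{i_k,t}$ throughout the epoch.

By Cramer's rule, $c_k^*\det(\lambda_{i_1},\dots,\lambda_{i_r})$ is the determinant with column $k$ replaced by $(1,0,\dots,0)'$. That determinant does not involve $i_k$. By Cauchy–Binet, its square summed over the other indices is $(r-1)!\,(\Sigma^{-1})_{11}\det\Sigma$. Therefore, for any numbers $z_i\ge0$,
$$
\mathbb E_{i_1,\dots,i_r}\sum_k(c_k^*)^2z_{i_k}\le(\Sigma^{-1})_{11}\sum_{i\in\text{core}}z_i\le\frac2s\sum_{i\in\text{core}}z_i. \tag{10}
$$

*Choice of $\rho$.* Let $\rho$ use the pair $(r,p)$ fixed above and redraw exactly at the start of each epoch. It draws the indices as just described, and then $c\sim N(c^*,pI_r)$. Truncation at $B$ cannot increase $|d_t|$. So, by Cauchy–Schwarz and (10),
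$$
\sum_t\int d_t^2\,d\rho\le\frac{2r}s\Delta+pTrB^2\le\frac{2r}s\Delta+\frac{rB^2J}{s}.
$$
By the chain rule, $\mathrm{KL}(\rho\,\|\,\pi)$ is the sum of the following terms.

* The choice of $(r,p)$ contributes at most $r\log2+2L$.
* The redraw dates contribute at most $n\log(1/p)+2pT\le2nL+J/s$.
* The indices contribute at most $r\log(2N/s)\le rL$ per epoch, because $J\le sT$.
* The coefficients contribute at most $r\log(1/p)+\frac p2\mathbb E_{i_1,\dots,i_r}\|c^*\|^2$ per epoch. By (10) with $z_i=1$, this is at most $2rL+pN/s\le2rL+1/2$.

The total is at most $CrJL/s$. Substituting in (9) proves the lemma. ∎

Lemmas A.2, A.3 and A.4 together give (5). ∎

### Proof of Proposition 2.3

The upper bound follows from (5) and $|\hat Z_t-Z_t|\le2B$. For the lower bound we use three priors on one-factor models in $\mathcal M$. In each, the target errors are independent $N(0,\tau^2)$, and predictors not mentioned are zero.

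*(a) Idiosyncratic noise.* Take $s$ valid predictors with unit loadings and independent $N(0,\sigma^2)$ errors. Let the $Z_t$ be independent and uniform on $\{\pm\delta\}$, where $\delta=\min(B,\sigma)/\sqrt s$. Any real-time estimator has the wrong sign with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. The risk is at least $\Phi(-1)\delta^2\gtrsim1/s$.

For the other two priors, use
$$
n=\min\Big\{T,\Big\lfloor\frac{J+2s}{4s}\Big\rfloor\Big\}\ge1
$$
independent blocks of dates, each of length $\ell=\lfloor T/n\rfloor$. On leftover dates, keep the last valid set and loadings, and set the factor and all predictors to zero. Both priors make at most $2s$ changes per block, and $2sn\le J$.

*(b) Competing groups.* Let $k=\min\{\ell,1+\lfloor\log_2(N/s)\rfloor\}$. For each of the $2^{k-1}\le N/s$ pairs $\pm\zeta$ in $\{\pm1\}^k$, fix a representative $\zeta$ and a group of $s$ predictors. These predictors equal $B\zeta$ on the first $k$ dates of every block and zero afterwards.

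In each block, let $Z$ be uniform on $\{\pm B\}^k$ over those dates and zero afterwards. One group is then valid, with loading $\pm1$ and no error. The predictors are nonrandom and $Z_t$ is independent of past targets. The risk is therefore at least
$$
\frac{nkB^2}T\gtrsim\frac nT\min\{\ell,\log(2N/s)\}.
$$

*(c) Unknown loadings.* Let $2s$ predictors equal $B/\sqrt2$ throughout the blocks. In each block let $Z_t=z$, where $z$ has a fixed smooth density on $[B/\sqrt2,B]$ that vanishes at the endpoints and has finite Fisher information $I_0$. These predictors are valid, with loading $B/(\sqrt2z)\in[1/\sqrt2,1]$.

At the $j$th date of a block, the forecaster has $j-1$ noisy observations of $z$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the inverse of the sum of the prior and sample information, which is $\{I_0+(j-1)/\tau^2\}^{-1}$. Summing over $j$, the risk is $\gtrsim(n/T)\log(1+\ell)$.

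Parts (b) and (c) together give a lower bound of order $(n/T)\min\{\ell,\log(2N\ell/s)\}$. If $n=T$, this is of order one. Otherwise
$$
\frac J{8s}\le n\le\frac J{2s},\qquad n\ell\ge\frac T2,\qquad \ell\ge\frac{sT}J,
$$
so the bound is $\gtrsim\min\{1,JL/(sT)\}$. Combining this with (a) completes the proof. ∎

### Proof of Corollary 3.1

(i) Whenever $\|G_t\|>B$, replace $G_t$ by zero in (1). Keep the errors, loadings, valid sets, invalid predictors and $\sigma$-fields. The modified model satisfies both assumptions and generates the same data on the stated event.

(ii) A residue class with $T'$ dates satisfies the one-period assumptions with at most $J'=\min(J,NT')$ changes. We have $J'\log(2NT'/J')\le JL$. Multiply (5) by $T'$ and sum over the classes.

(iii) Apply Lemma A.1 with $\chi_t+\mu_t$ in place of $\chi_t$. The bound (6) becomes $\|b_t\|^2\le2Np\sigma^2+2\|\mu_t\|^2$, and
$$
\|\hat\theta_{S_t,t}-\chi_t\|^2\le2\|\hat\theta_{S_t,t}-\chi_t-\mu_t\|^2+2\|\mu_t\|^2 .
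$$
Lemma A.2 thus acquires the term $C\sum_t\mathbb E\|\mu_t\|^2$. Lemmas A.3 and A.4 are unchanged. ∎

### Proof of Proposition 3.2

The construction uses restrictions of polynomials to lines, as in low-degree testing (Rubinfeld and Sudan, 1996).

Let $\mathbb F$ be the field with $q$ elements. Let $\xi_t(u,z)$, for $u\in\mathbb F^m$ and $z\in\mathbb F$, be independent standard normal variables. Index the $N$ predictors by $(u,v,g)$, where $u,v\in\mathbb F^m$ and $g$ is a univariate polynomial over $\mathbb F$ of degree at most $m$. With $\kappa^2=q^{m+1}/s$, set
$$
x_{(u,v,g),t}=\frac\kappa q\sum_{z\in\mathbb F}\xi_t\big(u+zv,\,g(z)\big).
$$

*The models.* There are $q^{2^m}=q^q$ multilinear polynomials $F$ on $\mathbb F^m$. For each $F$, declare valid the $s$ predictors for which $g$ is the polynomial $z\mapsto F(u+zv)$, and give them unit loadings. Put $\varphi_t(u)=\xi_t(u,F(u))$, and let $\bar\varphi_t$ be its average over $u$. Set $Z_t^F=\kappa\bar\varphi_t\sim N(0,q/s)$, and take independent standard normal target errors.

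The valid predictors' errors are
$$
\varepsilon_{(u,v),t}=\frac\kappa q\sum_z\{\varphi_t(u+zv)-\bar\varphi_t\}.
$$
They are Gaussian and independent of $Z_t^F$. For uniform $(u,v)$, the points $u+zv$ are uniform and pairwise independent. Hence, for every value of $\varphi_t$,
$$
\sum_{u,v}\varepsilon_{(u,v),t}^2=\frac{s\kappa^2}{q^{m+1}}\sum_u\{\varphi_t(u)-\bar\varphi_t\}^2\le\|\varphi_t\|^2 .
$$
The linear map $\varphi_t\mapsto\varepsilon_t$ thus has norm at most one, so $\mathrm{Cov}(\varepsilon_t)\preceq I$. Assumption 2.1(i) and (iii) hold with $\mathcal H_t$ generated by the past and $Z_t^F$.

*Separation.* By the Schwartz–Zippel lemma, two distinct polynomials of degree at most $m$ agree on at most a fraction $m/q\le1/2$ of $\mathbb F^m$. So $\mathrm{Var}(Z_t^F-Z_t^{F'})\ge q/s$ for $F\ne F'$. We have $\Pr(\chi_T^2\le T/2)\le\exp(-T/16)$ and $q^{2q}\exp(-T/16)\to0$. With probability tending to one, therefore,
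$$
T^{-1}\|Z^F-Z^{F'}\|^2\ge q/(2s)\quad\text{for all }F\ne F'.
$$
On this event, an estimate with loss below $q/(8s)$ identifies $F$ once $\xi$ is revealed.

*Information.* Draw $F$ uniformly and independently of $\xi$. The predictors are functions of $\xi$ alone. The conditional mutual information between $F$ and $y$ given $\xi$ is at most $\mathbb E\|Z^F\|^2/2=q/2$. By Fano's inequality, $F$ can be identified with probability at most $(q/2+\log2)/(q\log q)\to0$. So the loss is at least $q/(8s)$ with probability tending to one.

*Bounded factors.* Finally, condition each model on $\max_t|Z_t^F|\le1$. This event has probability at least $1-2T\exp\{-s/(2q)\}\to1$. Conditioning preserves independence across dates, the law of the errors, and their independence from the factor. The conditioned models are therefore in the stated class, and the worst-case risk is at least $q/(16s)$ for large $m$.

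Since $\log_2N=m(3m+1)\le4m^2$, we have $q\ge2^{\sqrt{\log_2N}/2}$. ∎
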